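# Sharp thresholds for compressing unweighted graphs in shortest-path Fused Gromov-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Gromov-Wasserstein (FGW) distance is commonly applied to graphs through their $n\times n$ shortest-path matrices. We determine how far this representation can be compressed. We consider connected unweighted graphs on $n$ vertices, with uniform weights and labels in a fixed finite set. We count the bits needed to describe each of them up to FGW error $\alpha\tau$, where $\alpha>0$ is the trade-off parameter and $\tau$ is fixed. For every loss exponent $q\ge1$ there are **three regimes**: $\Theta(n^2)$ bits for $\tau<1$, $n^{3/2+o(1)}$ bits for $1\le\tau<\tau_q$, and $n^{4/3+o(1)}$ bits for $\tau>\tau_q$. The second threshold is $\tau_1=4-2\sqrt2$ for $q=1$, and $\tau_q=2^{q-1}$ for $q\ge2$. It lies strictly below the value $2^q$ given by additive emulators. The exponent $4/3$ cannot be lowered even for $\tau=n^{o(1)}$, which extends the incompressibility theorem of Abboud and Bodwin from maximum error to average error. All bounds are unconditional, and concern description length rather than running time.

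## 1. Introduction

Optimal transport gives a way of comparing graphs whose vertices are not in correspondence. The Gromov-Wasserstein (GW) distance (Mémoli, 2011; Peyré et al., 2016) compares their internal distances. The Fused Gromov-Wasserstein distance of Vayer et al. (2019) also takes their labels into account. In the classification experiments of that paper, the structure of a graph is its shortest-path matrix, which has $n^2$ entries. Its conclusion lists scaling to very large graphs as future work.

**A compression problem for structured data.** One route to scalability is to replace each graph by a smaller surrogate that is close to it in FGW. The surrogate may be a sparser graph, a coarser graph, a low-rank matrix, or the output of an auto-encoder. We ask how many bits it must contain, whatever its form. The question has a sharp answer because of two properties of FGW: the loss is *additive* in the number of hops, and it is *averaged* over two independent vertices.

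**Existing ways of compressing distances.** Coarsening and quantization have been studied in GW distance (Chen et al., 2023; Beier & Eckstein, 2026). There the surrogate is a space with fewer points.

General descriptions have been studied when *every* distance must be approximated. An error of $\pm1$ is achievable with $\tilde O(n^{3/2})$ bits (Aingworth et al., 1999), and an error of $\pm2$ with $\tilde O(n^{4/3})$ bits (Dor et al., 2000). Dense graphs of girth six show that any error below $2$ needs $\Omega(n^{3/2})$ bits. Abboud & Bodwin (2017) proved that any error $n^{o(1)}$ needs $n^{4/3-o(1)}$ bits.

In the normalization used below, the two upper bounds give FGW errors $\tau=1$ and $\tau=2^q$. The two lower bounds do not transfer. They guarantee an error on a vanishing fraction of the pairs, and FGW may also split the mass of a vertex. Spanners with guarantees for most pairs are known for multiplicative error (Chan et al., 2006). We are not aware of earlier tight bounds for average additive error.

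**Contributions.** After formalizing the problem (Section 2), we find the optimal exponent for every $q\ge1$ and every fixed error other than one threshold value $\tau_q$ (Section 3). The main new point is that the $n^{4/3}$ regime starts at $\tau_q<2^q$, and no earlier. For $q=2$, the mean squared error guaranteed by the classical emulator can thus be brought arbitrarily close to half its value with no change of exponent. Any error below half requires $\Omega(n^{3/2})$ bits. Section 4 describes the graphs behind the lower bounds.

We use three ideas from earlier work. The upper bound uses the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). The $n^{4/3}$ lower bound combines the construction of Abboud & Bodwin (2017) with the quadratic edge lengths of Kosowski et al. (2019).

**Notations.** We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. Entropy and mutual information are denoted $\mathrm H$ and $\mathrm I$. The shortest-path matrix of a graph $G$ is $C_G$, with value $+\infty$ between components. For a real random variable $X$ with finite support,
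$$V_q(X)=\min_{y\in\mathbb R}\mathbb E|X-y|^q .$$
For a matrix $Z$, $V_q(Z)$ refers to a uniformly random entry. Implied constants may depend on all fixed parameters, but not on $n$.

## 2. Compressed graphs as structured data

Fix $q\ge1$, $\alpha\in(0,1]$ and a finite feature space $(\Omega_f,d)$. A *structured datum* $\nu$ consists of finitely many nodes, a positive histogram $g$, a symmetric nonnegative matrix $C$, and features $b_j\in\Omega_f$. As in Vayer et al. (2019), $C$ need not be a metric.

Let $\mathcal G_n$ be the set of connected, simple, unweighted graphs on $[n]$ with labels $a_i\in\Omega_f$. A graph $G\in\mathcal G_n$ defines a structured datum $\mu_G$ with uniform histogram and structure matrix $C_G$. Its distance to $\nu$ is
$$
FGW_{q,\alpha}(\mu_G,\nu)=\min_\pi\ (1-\alpha)\sum_{i,j}d(a_i,b_j)^q\pi_{ij}+\alpha\sum_{i,j,k,l}|C_G(i,k)-C(j,l)|^q\pi_{ij}\pi_{kl},
$$
where $\pi$ ranges over the couplings of the two histograms. No $q$-th root is taken.

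A *$\tau$-codebook* is a finite set $\mathcal D$ of structured data such that every $G\in\mathcal G_n$ has some $\nu\in\mathcal D$ with $FGW_{q,\alpha}(\mu_G,\nu)\le\alpha\tau$. We study the metric entropy
$$
B(n,\tau)=\min\{\log|\mathcal D| : \mathcal D\text{ is a }\tau\text{-codebook}\}.
$$
Up to rounding, this is the least number of bits used by an encoder and decoder with error at most $\alpha\tau$ on all of $\mathcal G_n$. The decoded object may have any number of nodes and any histogram.

## 3. The three regimes of FGW compression

### 3.1 The threshold

Call a square integer matrix *admissible* if any two entries in the same row, or in the same column, differ by at most $2$. Define
$$
\tau_q=\sup\{V_q(Z): Z\text{ admissible, of any size}\}. \tag{1}
$$
The entries of an admissible matrix span an interval of length at most $4$. Two entries that differ by $4$ cannot share a row or a column, so they cannot each fill half of the matrix. This is why $\tau_q$ is smaller than $2^q$.

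**Theorem 3.1 (Value of the threshold).** *We have $\tau_1=4-2\sqrt2$, and $\tau_q=2^{q-1}$ for all $q\ge2$. For every $q\ge1$, $1<\tau_q<2^q$.*

All proofs are given in the supplementary material (Section 6).

### 3.2 Size of optimal codebooks

**Theorem 3.2 (Three regimes).** *Fix $q\ge1$, $\alpha\in(0,1]$, a finite feature space and $\tau\ge0$. As $n\to\infty$:*

1. *If $\tau<1$, then $B(n,\tau)=\Theta(n^2)$.*
2. *If $1\le\tau<\tau_q$, then $B(n,\tau)=\Omega(n^{3/2})$ and $B(n,\tau)=O(n^{3/2}\log n)$.*
3. *If $\tau>\tau_q$, then $B(n,\tau)=O(n^{4/3}\log n)$. At the threshold, $B(n,\tau_q)=O(n^{10/7}\log n)$.*
4. *For every $\varepsilon>0$ there is $\delta>0$ such that $B(n,n^\delta)\ge n^{4/3-\varepsilon}$ for all large $n$.*

Since $B$ is nonincreasing in $\tau$, parts 3 and 4 give $B(n,\tau)=n^{4/3+o(1)}$ for fixed $\tau>\tau_q$. The exponent equals $3/2$ exactly on the interval $[1,\tau_q)$. Table 1 expresses the thresholds in hops, that is, in terms of $\tau^{1/q}$.

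*Table 1. Error, in hops, at which the optimal exponent changes.*

| Error criterion | From $n^2$ to $n^{3/2}$ | From $n^{3/2}$ to $n^{4/3}$ |
|---|---|---|
| Maximum over pairs (known) | $1$ | $2$ |
| FGW, $q\ge2$ | $1$ | $2^{1-1/q}$ |
| FGW, $q=2$ | $1$ | $\sqrt2\approx1.414$ |
| FGW, $q=1$ | $1$ | $4-2\sqrt2\approx1.172$ |

The lower bounds also apply to graph representations that are never decoded, and to sparsification.

**Corollary 3.3 (Representations and sparse surrogates).** *In the same setting:*

*(a) Let $\Phi:\mathcal G_n\to\{0,1\}^b$ be deterministic. If $\Phi(G)$ and $\Phi(G')$ determine $FGW_{q,\alpha}(\mu_G,\mu_{G'})$ within $\alpha\tau/2$ for all $G,G'\in\mathcal G_n$, then $b\ge B(n,\tau)$.*

*(b) For every $\varepsilon\in(0,1/3)$ there is $\delta>0$ such that, for all large $n$, some $G\in\mathcal G_n$ has $FGW_{q,\alpha}(\mu_G,\mu_{G'})>\alpha n^\delta$ for every $G'\in\bigcup_{n'}\mathcal G_{n'}$ with at most $n^{4/3-\varepsilon}$ edges.*

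### 3.3 Construction of the codebook

**Skeleton and profiles.** We start from the clustering used for additive spanners (Aingworth et al., 1999; Dor et al., 2000). Fix an integer $\theta\ge1$. Initially all vertices are unmarked, the set $Q$ of *centers* is empty, and the spanning subgraph $F$ has no edges.

While some vertex $c$ has at least $\theta$ unmarked neighbors, take the first such $c$ and add it to $Q$. Mark these neighbors, and add their edges to $c$ to $F$. When this stops, add to $F$ every edge with an unmarked endpoint.

The *profile* of a vertex $s$ is $x_s=(C_G(s,c))_{c\in Q}$. The *skeleton* $S$ consists of $F$, $Q$ and the distances in $G$ between centers. From $S$ and $x_s$ one computes
$$
A(s,t)=\min\Big\{C_F(s,t),\ \min_{c\in Q}\,[C_G(s,c)+C_F(c,t)]\Big\}, \tag{2}
$$
which overestimates $C_G(s,t)$ by at most $2$.

**Decorrelating the endpoints.** For $\theta\approx n^{1/3}$, the skeleton takes $\tilde O(n^{4/3})$ bits, but listing all profiles would take about $n^{5/3}$. We list only $O(n^{2/3})$ of them.

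Suppose that $G$ is random, with an arbitrary law. Given a suitable list, the profiles $x_s$ and $x_t$ of a typical pair are almost independent. The distance $C_G(s,t)$ then lies in two almost independent windows of length $2$, ending at $A(s,t)$ and at $A(t,s)$. A random entry of an admissible matrix is constrained in the same way by its row and its column, which leads to the constant (1). Algorithm 1 turns this bound on the expected error into a bound for every graph.

> **Algorithm 1.** Codebook for $\tau>\tau_q$ (labels are stored separately)
>
> 1. Let $G$ be uniform among the graphs not yet covered.
> 2. Choose $O(n^{2/3})$ vertices whose profiles decorrelate the others (Lemma 6.3). Let $T$ consist of the skeleton and these profiles.
> 3. For each value of $T$, add the matrix whose $(s,t)$ entry minimizes $y\mapsto\mathbb E[\,|C_G(s,t)-y|^q\mid T]$.
> 4. Repeat until every graph is covered.

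For $q=2$, these codewords are the averages $\mathbb E[C_G\mid T]$, and are therefore metrics.

## 4. Extremal graphs

Each lower bound comes from a random graph built from independent variables $\xi$. In these graphs, a large fraction of all distances each reveal one or two of the variables. All vertices carry the same label, and $n$ is large.

### 4.1 Error below 1

Fix $r\ge4$ and take $r$ classes of $N=\lfloor n/r^3\rfloor$ *terminals*. A terminal $s$ of class $i$ is adjacent to its own *ports* $s^j$, one for each $j\ne i$. For terminals $s,t$ in distinct classes $i,j$, a fair bit $\xi_{\{s,t\}}$ decides whether $s^j$ and $t^i$ are adjacent. A root is joined to each terminal by a separate path of length $3$.

The remaining vertices are leaves. Each terminal receives the same number $w$ of them, as large as possible, and the root receives the rest.

**Lemma 4.1.** *Terminals $s,t$ in distinct classes are at distance at most $3$ if $\xi_{\{s,t\}}=1$, and at least $5$ otherwise.*

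### 4.2 Error below $\tau_q$

Fix a small $\eta>0$ and an admissible $r\times r$ matrix $Z$, translated so that its entries lie in $[4,8]$. There are $K=\lfloor\eta\sqrt n/r\rfloor$ groups.

For all groups $c<c'$ and all $(i,j)\in[r]^2$, create a separate path of length $Z_{ij}$, called a *wire*. One end is a port of group $c$, with tag $(c',i)$. The other end is a port of group $c'$, with tag $(c,j)$. Each group also has a hub adjacent to all its ports. This uses at most $K+9r^2K^2/2\le6\eta^2n$ vertices.

All other vertices are terminals, divided as evenly as possible among the groups. A terminal $s$ of group $c$ draws a uniform $\xi_{s,c'}\in[r]$ for every $c'\ne c$. It is joined to the ports of group $c$ with tag $(c',\xi_{s,c'})$.

**Lemma 4.2.** *Let $s,t$ be terminals of groups $c<c'$, and put $i=\xi_{s,c'}$ and $j=\xi_{t,c}$. Then $C_G(s,t)=2+Z_{ij}$.*

Thus, up to a shift, any admissible matrix gives the law of a typical distance in a graph built from $\Theta(n^{3/2})$ independent variables.

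### 4.3 Polynomial error

The alternating steps and the switches below follow Abboud & Bodwin (2017). Quadratic lengths, as in Kosowski et al. (2019), give *every* source–sink pair a unique shortest route.

**Outer graph.** Fix integers $m,k\ge1$ and $\lambda\ge2$, and put $\Lambda=4k^2m\lambda^2$. There are layers $0,\dots,2k$, each a copy of $\{0,\dots,k(\lambda-1)\}^{2m}$. For each $u\in\{1-\lambda,\dots,\lambda-1\}^m$, a vertex $z$ of layer $i-1$ is joined in layer $i$ to $z+(u,0)$ if $i$ is odd, and to $z+(0,u)$ if $i$ is even, whenever that vertex exists. This edge has length $\Lambda+2k\|u\|_2^2$. The outer graph is connected, since zero steps and unit steps are allowed.

Let $s=(s_1,s_2)$ and $t=(t_1,t_2)$ belong to $\{0,\dots,\lambda-1\}^{2m}$. The *route* of $(s,t)$ goes from $ks$ in layer $0$ to $kt$ in layer $2k$. It uses $u=t_1-s_1$ at odd steps and $u=t_2-s_2$ at even steps. Its length is $W_{st}=2k\Lambda+2k^2\|t-s\|_2^2$.

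**Unweighted graph.** Replace each outer edge by a separate wire of the same length, whose two ends are ports. At each outer vertex, place a hub and join it to every port there by a separate path of length $2$. The hubs at $ks$ in layer $0$ and at $kt$ in layer $2k$ are the *source* $s$ and the *sink* $t$.

Draw a fair bit $\xi_{st}$ for each pair. If $\xi_{st}=1$, then at each of the $2k-1$ inner vertices of the route, join the two ports that the route uses by an edge, called a *switch*.

**Lemma 4.3.** *Let $L_{st}=W_{st}+2k+3$. The distance from source $s$ to sink $t$ is at most $L_{st}$ if $\xi_{st}=1$, and at least $L_{st}+2k$ otherwise.*

## 5. Discussion and conclusion

For unweighted graphs with the shortest-path structure, we have found the optimal compression exponent at every fixed FGW error except $\tau_q$. A mean absolute error of $1.18$ hops can be reached with $O(n^{4/3}\log n)$ bits, whereas $1.17$ hops requires $\Omega(n^{3/2})$. Allowing any larger subpolynomial error does not lower the exponent further.

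Several questions remain. At $\tau=\tau_q$ we only place the exponent between $4/3$ and $10/7$. For $1<q<2$ the threshold is characterized by (1), but we have no closed form. Algorithm 1 takes exponential time, and we do not know whether an efficient encoder and decoder can reach $\tau_q$. Finally, our lower bounds concern worst-case graphs and all queries at once. They do not cover restricted graph classes, or randomized sketches that need only succeed on one prescribed pair of graphs.

## 6. Supplementary Material

### 6.1 Proofs

Besides the chain rule and data processing, we use two standard facts (Cover & Thomas, 2006).

- By Pinsker's inequality, the law of $(X,Y)$ is within total variation distance $\sqrt{\mathrm I(X;Y)/2}$ of the product of its marginals.
- For any fixed law $p$, we have $\mathrm I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid X)\,\|\,p)$.

#### 6.1.1 The threshold

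**Proof of Theorem 3.1.** Translate an admissible matrix so that its entries lie in $\{-2,\dots,2\}$, and let $Z$ be a uniform entry. Put $a=\sqrt{\mathbb P(Z=2)}$ and $b=\sqrt{\mathbb P(Z=-2)}$.

Let $u$ and $v$ be the fractions of rows and of columns that contain a $2$. Then $a^2\le uv$. These rows and columns contain no negative entry, so $\mathbb P(Z\le-1)\le(1-u)(1-v)\le(1-\sqrt{uv})^2$. Together with the symmetric argument, this gives
$$
\mathbb P(Z\le-1)\le(1-a)^2,\qquad \mathbb P(Z\ge1)\le(1-b)^2. \tag{3}
$$
In particular $a+b\le1$.

*The case $q=1$.* Let $\omega=(1-1/\sqrt2)^2$, so that $1+2\omega=4-2\sqrt2$. By convexity, two numbers in $[0,1/\sqrt2]$ with sum at most $1$ have sum of squares at most $\frac12+\omega$. Hence (3) gives
$$
\mathbb P(Z=2)+\mathbb P(Z\le-1)\le\tfrac12+\omega\quad\text{if both terms are at most }\tfrac12. \tag{4}
$$
Replacing $Z$ by $-Z$ if necessary, we may assume that $0$, $1$ or $2$ is a median.

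- If $0$ is a median, (4) applies to $Z$ and to $-Z$, and
$$\mathbb E|Z|=[\mathbb P(Z=2)+\mathbb P(Z\le-1)]+[\mathbb P(Z=-2)+\mathbb P(Z\ge1)]\le1+2\omega.$$
- If $1$ is a median, (4) applies to $Z$, and $\mathbb P(Z\ge1)\ge\frac12$ forces $b^2\le\omega$ by (3). So
$$\mathbb E|Z-1|=[\mathbb P(Z=2)+\mathbb P(Z\le-1)]+\mathbb P(Z\le0)+b^2\le1+2\omega.$$
- If $2$ is a median, then $a^2\ge\frac12$, and $\mathbb P(Z\le-1)\le\omega$ by (3). So
$$\mathbb E|Z-2|=\sum_{z=-2}^{1}\mathbb P(Z\le z)\le1+2\omega.$$

Conversely, take $Z_{ij}=e_i+e_j$ with $e_i=\pm1$, and let the fraction of signs $+1$ tend to $1/\sqrt2$. The limit law gives masses $\frac12$, $\frac12-\omega$ and $\omega$ to $2$, $0$ and $-2$. It has median $2$ and $V_1=1+2\omega$. Since $V_q$ is continuous on the laws supported by a fixed finite set, $\tau_1=1+2\omega$.

*The case $q\ge2$.* The matrix $\begin{pmatrix}2&0\\0&-2\end{pmatrix}$ shows that $\tau_q\ge2^{q-1}$. For the converse, assume by symmetry that $a\ge b$, and put $\sigma=1-a-b\ge0$. By (3),
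$$
\mathbb P(Z=1)\le\sigma(1+a-b),\qquad \mathbb P(Z=-1)\le(1-a)^2-b^2=\sigma(1-a+b). \tag{5}
$$
If $a\le\frac12$, then
$$\mathbb E|Z|^q\le2^q(a^2+b^2)+2\sigma\le2^{q-1}(a+b+\sigma)=2^{q-1}.$$
If $a=1$, then $V_q(Z)=0$. Otherwise $\frac12<a<1$, and we choose $y\in(0,2)$ such that
$$a(2-y)^{q/2}=(1-a)(2+y)^{q/2}.$$
Write $\ell_z=|z-y|^q$ and $M=a^2\ell_2+2a(1-a)\ell_0+(1-a)^2\ell_{-2}$. By the choice of $y$, and since $q/2\ge1$,
$$
M=2a(1-a)\big[(4-y^2)^{q/2}+(y^2)^{q/2}\big]\le\tfrac12\,4^{q/2}=2^{q-1}.
$$
It remains to show that $\mathbb E\ell_Z\le M$. Using (5) and $\ell_0\le\ell_{-1}\le\ell_{-2}$,
$$
\begin{aligned}
\mathbb E\ell_Z-M&=\mathbb P(Z=1)(\ell_1-\ell_0)+\mathbb P(Z=-1)(\ell_{-1}-\ell_0)-\big((1-a)^2-b^2\big)(\ell_{-2}-\ell_0)\\
&\le\sigma\big[(1+a)(\ell_1-\ell_0)_+-(1-a)(\ell_{-2}-\ell_{-1})\big].
\end{aligned}
$$
If $y\ge\frac12$, then $\ell_1\le\ell_0$ and the bracket is nonpositive. If $y<\frac12$, it is nonpositive because $(2+y)(1-y)^2\le2-y$ gives
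$$
\frac{1+a}{1-a}\,\ell_1=(1-y)^q+2\Big(\frac{(2+y)(1-y)^2}{2-y}\Big)^{q/2}\le3\le2^q-1\le\ell_{-2}-\ell_{-1}.
$$

*The case $1<q<2$.* By Jensen's inequality, $\tau_q^{1/q}$ is nondecreasing in $q$. Hence $1<\tau_1^q\le\tau_q\le2^{q/2}<2^q$. ∎

The upper bounds use the threshold in the following form.

**Lemma 6.1.** *Let $A,A',D$ be integer random variables with finite support, with $A$ and $A'$ independent. If $D\in[A-2,A]\cap[A'-2,A']$ almost surely, then $V_q(D)\le\tau_q$.*

*Proof.* We build $r\times r$ matrices with $r\to\infty$. Assign values in the support of $A$ to the rows, in proportions tending to the law of $A$. Do the same with $A'$ and the columns.

By independence, each pair $(a,a')$ of such values has positive probability. Fill the corresponding block with values from the support of the law of $D$ given $(A,A')=(a,a')$, in proportions tending to that law.

A row with value $a$ has its entries in $[a-2,a]$, and likewise for columns, so the matrix is admissible. By independence again, the law of a uniform entry tends to that of $D$. Continuity of $V_q$ concludes the proof. ∎

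#### 6.1.2 Upper bounds

For a symmetric nonnegative $n\times n$ matrix $\hat C$, put
$$\mathrm{err}(G,\hat C)=\frac1{n^2}\sum_{s,t}|C_G(s,t)-\hat C(s,t)|^q.$$
Give $\hat C$ the uniform histogram and the labels of $G$. The diagonal coupling then has FGW cost $\alpha\,\mathrm{err}(G,\hat C)$. Labels take $O(n)$ bits, so we ignore them in this subsection.

**Lemma 6.2.** *The construction of Section 3.3 has $|Q|\le n/\theta$, and $F$ has at most $n\theta$ edges. Moreover:*

*(a) $C_G(s,t)\le A(s,t)\le C_G(s,t)+2$ for all $s,t$.*

*(b) Given $S$, each profile has at most $3^{|Q|}$ possible values.*

*(c) $S$ determines a symmetric integer matrix $U$ with $U(s,t)-2\le A(s,t)\le U(s,t)$.*

*Proof.* Each center marks at least $\theta$ new vertices, and each marked vertex contributes one edge. At the end, every vertex has at most $\theta-1$ unmarked neighbors, so at most $n(\theta-1)$ further edges are added.

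(a) The lower bound is the triangle inequality. For the upper bound, take a shortest path from $s$ to $t$. If it lies in $F$, we are done. Otherwise, consider its last edge outside $F$, and let $v$ be the endpoint closer to $t$. Then $v$ is marked, hence adjacent in $F$ to a center $c$. Therefore
$$C_G(s,c)+C_F(c,t)\le C_G(s,v)+1+1+C_G(v,t)=C_G(s,t)+2.$$

(b) For $c\in Q$ we have $A(c,s)=\min_{c'\in Q}[C_G(c,c')+C_F(c',s)]$, because the term $C_F(c,s)$ in (2) is the case $c'=c$. So $S$ determines $A(c,s)$. By (a), this leaves three values for $C_G(s,c)$.

(c) Define
$$U(s,t)=\min\Big\{C_F(s,t),\ \min_{c,c'\in Q}[C_F(s,c')+C_G(c',c)+C_F(c,t)]\Big\}.$$
This is symmetric. It equals (2) with $C_G(s,c)$ replaced by $A(c,s)$. By (a), the replacement increases each term by at least $0$ and at most $2$. ∎

**Lemma 6.3.** *Let $G$ be a random connected graph on $[n]$ with any law. Let $\theta\ge1$ and $0\le f\le n$ be integers, let $\beta>0$, and put $\kappa=(n/\theta)\log3$. There is a function $T$ of $G$ whose number of values has logarithm at most*
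$$O\big((n\theta+\kappa^2)\log n\big)+\kappa^2/\beta^2+f\kappa, \tag{6}$$
*and there are symmetric nonnegative matrices $\hat C_T$, such that*
$$\mathbb E\,\mathrm{err}(G,\hat C_T)\le\tau_q+4^q\beta-(\tau_q-1)f/n. \tag{7}$$

*Proof.* **Pinning.** Let $u_1,u_2,\dots$ be independent uniform vertices, independent of $G$. Put
$$T_j=(S,u_1,x_{u_1},\dots,u_j,x_{u_j}),\qquad h_j=\frac1n\sum_s\mathrm H(x_s\mid T_j).$$
By Lemma 6.2(b), $0\le h_j\le\kappa$. Averaging over the value $t$ of $u_{j+1}$ gives
$$h_j-h_{j+1}=\frac1{n^2}\sum_{s,t}\mathrm I(x_s;x_t\mid T_j).$$
These differences are nonnegative and sum to at most $\kappa$. So one of them, with $j\le\kappa/\beta^2$, is at most $\beta^2$.

That difference is an average over $(u_1,\dots,u_j)$, and fixing these vertices does not change the law of $G$. We may therefore fix them so that $T'=(S,x_{u_1},\dots,x_{u_j})$ satisfies
$$\frac1{n^2}\sum_{s,t}\mathrm I(x_s;x_t\mid T')\le\beta^2. \tag{8}$$
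Let $T=(T',x_1,\dots,x_f)$. The skeleton takes $O((n\theta+\kappa^2)\log n)$ bits, and each profile takes at most $\kappa$ more. This proves (6).

**One pair of vertices.** Fix $s,t$ and condition on a value of $T'$. Write $A=A(s,t)$, $A'=A(t,s)$, $D=C_G(s,t)$ and $U=U(s,t)$. Then $U$ is constant, $A$ is a function of $x_s$, and $A'$ is a function of $x_t$. By Lemma 6.2,
$$A,A'\in[U-2,U],\qquad D\in[A-2,A]\cap[A'-2,A'].$$
Let $\Delta_{st}$ be the total variation distance between the law of $(A,A')$ and the product of its marginals. On an extension of the probability space, there is a pair $(\tilde A,\tilde A')$ with that product law which equals $(A,A')$ with probability $1-\Delta_{st}$. Put $\tilde D=D$ when the two pairs agree, and $\tilde D=U-2$ otherwise.

In both cases $\tilde D\in[\tilde A-2,\tilde A]\cap[\tilde A'-2,\tilde A']$, since $\tilde A,\tilde A'\in[U-2,U]$. Lemma 6.1 gives a number $y$ with $\mathbb E|\tilde D-y|^q\le\tau_q$. Both $D$ and $\tilde D$ lie in $[U-4,U]$, and we may take $y$ in this interval. Thus
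$$\mathbb E\big[|D-y|^q\mid T'\big]\le\tau_q+4^q\Delta_{st}. \tag{9}$$

**Averaging.** Let $\hat C_T(s,t)$ be the smallest minimizer of $y\mapsto\mathbb E[\,|C_G(s,t)-y|^q\mid T]$. This matrix is symmetric and nonnegative. Each entry does at least as well in expectation as any other function of $T$.

For $s\le f$, compare it with $A(s,t)-1$, whose error is at most $1$. For $s>f$, compare it with the value $y$ in (9). By (8), data processing, and the inequalities of Pinsker and Jensen, $n^{-2}\sum_{s,t}\mathbb E\Delta_{st}\le\beta$. Summing over all pairs gives (7). ∎

**Proof of the upper bounds in Theorem 3.2.** For part 1, list all graphs.

For part 2, take $\theta=\lceil\sqrt n\rceil$ and store $S$ and all profiles, using $O(n^{3/2}\log n)$ bits. Decode $\hat C(s,t)=\hat C(t,s)=A(s,t)-1$ for $s<t$, with zero diagonal. Every entry has error at most $1$.

For part 3, apply Lemma 6.3 with the following parameters.

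- If $\tau>\tau_q$, take $\theta=\lceil n^{1/3}\rceil$, $\beta=(\tau-\tau_q)/(2\cdot4^q)$ and $f=0$. Then (6) is $O(n^{4/3}\log n)$.
- If $\tau=\tau_q$, take $\theta=\lceil n^{3/7}\rceil$, $\beta=n^{-1/7}$ and $f=\lceil2\cdot4^q\beta n/(\tau_q-1)\rceil$. Then (6) is $O(n^{10/7}\log n)$.

In both cases (7) is at most $\tau-4^q\beta$, which is at most $(1-1/n)\tau$ for large $n$. By Markov's inequality, $\mathrm{err}(G,\hat C_T)\le\tau$ with probability at least $1/n$, whatever the law of $G$.

Apply this to the uniform law on the graphs not yet covered, add all the matrices $\hat C_T$ to the codebook, and repeat. Since $(1-1/n)^{n^3}2^{n^2/2}<1$, every graph is covered after $n^3$ rounds. The repetition adds only $3\log n$ to (6). ∎

#### 6.1.3 From couplings to information

The next lemma handles fractional couplings and codewords of unbounded size.

**Lemma 6.4.** *Let $G\in\mathcal G_n$ be a function of finitely many independent variables $\xi=(\xi_i)$, each with finite support. Let $P$ be a fixed set of ordered pairs of distinct vertices. For $p=(s,t)\in P$, let $D_p$ be the projection of $C_G(s,t)$ onto a fixed interval, depending on $p$, of length at most $R$. Assume that:*

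- *$D_p$ is a function of $(\xi_i)_{i\in J_p}$, and $V_q(D_p)\ge v$;*
- *each index $i$ belongs to at most $\rho$ of the sets $J_p$.*

*If $\gamma=v|P|/n^2-\tau$ is positive, then*
$$B(n,\tau)\ge\frac{2\gamma^2n^2}{\rho R^{2q}}-n\log n.$$

*Proof.* Take an optimal $\tau$-codebook. As functions of $\xi$, choose a codeword $\nu$ and a coupling $\pi$ of cost at most $\alpha\tau$. Let $g$ and $C$ be the histogram and matrix of $\nu$. Given $\xi$, draw nodes $\varphi(1),\dots,\varphi(n)$ of $\nu$ independently, with $\mathbb P(\varphi(s)=j)=n\pi_{sj}$. Put $Y=(\nu,\varphi)$.

Since $n\pi_{sj}\le ng_j$, the conditional law of $\varphi$ has divergence at most $n\log n$ from $g^{\otimes n}$. The latter law depends only on $\nu$. Hence
$$\mathrm I(\xi;Y)\le\mathrm H(\nu)+\mathrm I(\xi;\varphi\mid\nu)\le B(n,\tau)+n\log n. \tag{10}$$

Put $I_p=\mathrm I(\xi_{J_p};Y)$. By the chain rule and independence,
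$$I_p=\sum_{i\in J_p}\mathrm I\big(\xi_i;Y,(\xi_{i'})_{i'\in J_p,\,i'<i}\big)\le\sum_{i\in J_p}\mathrm I(\xi_i;Y,\xi_{<i}).$$
The sum of $\mathrm I(\xi_i;Y,\xi_{<i})$ over all $i$ is $\mathrm I(\xi;Y)$. Therefore $\sum_pI_p\le\rho\,\mathrm I(\xi;Y)$.

Let $\hat D_p$ be the projection of $C(\varphi(s),\varphi(t))$ onto the interval of $p$. It is a function of $Y$. Projections are 1-Lipschitz and $s\ne t$, so
$$\sum_{p\in P}\mathbb E|D_p-\hat D_p|^q\le n^2\,\mathbb E\sum_{s,t,j,l}|C_G(s,t)-C(j,l)|^q\pi_{sj}\pi_{tl}\le n^2\tau.$$

Under the product of the laws of $D_p$ and $\hat D_p$, the mean of $|D_p-\hat D_p|^q$ is at least $v$. This loss takes values in $[0,R^q]$, so Pinsker's inequality gives
$$\mathbb E|D_p-\hat D_p|^q\ge v-R^q\sqrt{I_p/2}.$$
Summing over $p$ and applying the Cauchy–Schwarz inequality,
$$\gamma n^2\le R^q\sum_p\sqrt{I_p/2}\le R^q\,n\sqrt{\rho\,\mathrm I(\xi;Y)/2}.$$
Combining this with (10) proves the lemma. ∎

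#### 6.1.4 Lower bounds

**Proof of Lemma 4.1.** If the bit is $1$, use the path $s,s^j,t^i,t$. Suppose that it is $0$.

Distinct terminals are at distance at least $3$, so a path through the root or a third terminal has length at least $6$. On any other simple path from $s$ to $t$, all inner vertices are ports. The edges between ports form disjoint bipartite graphs, one for each pair of classes. The inner part of the path therefore goes from $s^j$ to $t^i$ and has odd length. This length is not $1$, so the whole path has length at least $5$. ∎

**Proof of the lower bound in part 1.** Let $P$ consist of the ordered pairs of leaves attached to terminals in distinct classes. Project their distances onto $[5,7]$. By Lemma 4.1, each $D_p$ is uniform on $\{5,7\}$ and depends on one bit. So Lemma 6.4 applies with $v=1$, $R=2$ and $\rho=2w^2$, where $w\le n/(rN)=O(1)$.

At most $rN(r+3)+1\le2n/r+1$ vertices are not leaves of terminals. Thus
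$$|P|/n^2\ge(1-1/r)(1-2/r)^2-o(1).$$
Given $\tau<1$, fix $r$ so that $(1-1/r)(1-2/r)^2>\tau$. Then $\gamma=\Omega(1)$ and $B(n,\tau)=\Omega(n^2)$. ∎

**Proof of Lemma 4.2.** The wire $(i,j)$ between $c$ and $c'$ gives a path of length $2+Z_{ij}$.

Conversely, take a simple path from $s$ to $t$. It crosses at least one wire, and it crosses in full every wire of which it uses an edge. Its first and last edges are not in wires. If it crosses two or more wires, its length is at least $10\ge2+Z_{ij}$.

Otherwise it crosses exactly one wire $(i',j')$, which must join $c$ to $c'$. Before that wire, it stays in group $c$. This group is bipartite, with the ports on one side and the hub and terminals on the other. So this part of the path has odd length, and has length $1$ only if $i'=i$. The same holds after the wire. By admissibility, the total length is at least
$$2+Z_{i'j'}+2\cdot\mathbf 1_{i'\ne i}+2\cdot\mathbf 1_{j'\ne j}\ge2+Z_{ij}.$$
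∎

**Proof of the lower bound in part 2.** Since $\tau<\tau_q$, there is an admissible $Z$ with $v=V_q(Z)>\tau$. Fix $\eta$ small enough that $v(1-6\eta^2)^2>\tau$.

Let $P$ consist of the ordered pairs of terminals in distinct groups, so that $|P|/n^2\ge(1-6\eta^2)^2-o(1)$. By Lemma 4.2, each of their distances lies in $[6,10]$, depends on two variables, and is distributed as $2$ plus a uniform entry of $Z$.

The variable $\xi_{s,c'}$ is used only by pairs formed of $s$ and a terminal of group $c'$. So Lemma 6.4 applies with $R=4$, $\rho=2\lceil n/K\rceil=O(\sqrt n)$ and $\gamma=\Omega(1)$. It gives $B(n,\tau)=\Omega(n^{3/2})$. ∎

**Proof of Lemma 4.3.** We first establish two properties of the outer graph.

*Every other walk with the endpoints of the route has length at least $W_{st}+2k$.* A walk with more than $2k$ edges has at least $2k+2$ edges, by parity. Since $W_{st}\le(2k+1)\Lambda$, its length is at least $W_{st}+\Lambda\ge W_{st}+2k$.

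A walk with exactly $2k$ edges moves forward at each step. Its odd steps $u_1,\dots,u_k$ sum to $k(t_1-s_1)$, so
$$\sum_j\|u_j\|_2^2=k\|t_1-s_1\|_2^2+\sum_j\|u_j-(t_1-s_1)\|_2^2.$$
The analogous identity holds for its even steps. If the walk is not the route, one of the two excess sums is a positive integer. This adds at least $2k$ to the length.

*Two consecutive edges of a route determine $(s,t)$.* Their steps give $t-s$, and the layer and position of their common vertex then give $s$. Hence each switch is controlled by a single bit.

If $\xi_{st}=1$, following the route costs $W_{st}$ in wires, $2k-1$ in switches and $2$ at each end. The total is $L_{st}$.

Now let $\xi_{st}=0$, and take a simple path from the source to the sink. The wires that it crosses form an outer walk with at least $2k$ edges. Outside the wires, the path uses at least one edge between consecutive wires and at least two edges at each end. If the walk is not the route, the length is thus at least $L_{st}+2k$.

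If the walk is the route, then at each of its $2k-1$ inner vertices the path joins an incoming port to a nonadjacent outgoing port without crossing a wire. Going through the hub costs at least $4$. Using only switches costs at least $3$, since switches join incoming ports to outgoing ports. The length is therefore at least $L_{st}+2(2k-1)\ge L_{st}+2k$. ∎

**Proof of part 4.** Fix $m$ such that $4m/(3m+3)>\max\{1,\,4/3-\varepsilon\}$. The outer graph has at most $2k(k\lambda)^{2m}(2\lambda)^m$ edges, each of length at most $2\Lambda$. So the unweighted graph has at most $c_mk^{2m+3}\lambda^{3m+2}$ vertices, where $c_m$ depends only on $m$.

Set $\lambda=k^{2m+3}$, and take the largest $k$ with $c_m\lambda^{3m+3}\le n/4$. Then
$$\lambda=\Theta\big(n^{1/(3m+3)}\big),\qquad k=\Theta(n^{2\delta}),\qquad\text{where }\delta=\frac1{2(2m+3)(3m+3)}.$$

There are $N=\lambda^{2m}=o(n)$ sources and as many sinks. Attach $w=\lfloor n/(3N)\rfloor$ leaves to each of them. Let $P$ consist of the pairs (leaf of a source, leaf of a sink), so that $|P|\ge n^2/10$ for large $n$. Add further leaves at a fixed vertex to reach $n$ vertices.

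For the leaves of source $s$ and sink $t$, project the distance onto $[L_{st}+2,\,L_{st}+2+2k]$. By Lemma 4.3, the projection is uniform on the two endpoints and depends only on $\xi_{st}$. Apply Lemma 6.4 with $v=k^q$, $R=2k$, $\rho=w^2\le n^2/N^2$ and $\tau=k^q/20$. Then $\gamma\ge k^q/20$, and
$$B(n,k^q/20)\ge\frac{N^2}{200\cdot4^q}-n\log n=\Omega\big(n^{4m/(3m+3)}\big).$$
For large $n$, the right-hand side exceeds $n^{4/3-\varepsilon}$, and $k^q/20\ge n^\delta$. ∎

#### 6.1.5 Representations and sparse surrogates

**Proof of Corollary 3.3.** (a) If $\Phi(G)=\Phi(G')$, the pairs $(G,G')$ and $(G,G)$ receive the same estimate. The second pair has distance $0$, so $FGW_{q,\alpha}(\mu_G,\mu_{G'})\le\alpha\tau$. Choosing one graph in each nonempty fiber of $\Phi$ gives a $\tau$-codebook of size at most $2^b$.

(b) A connected graph with at most $M=n^{4/3-\varepsilon}$ edges has at most $M+1$ vertices. There are $2^{O(M\log M)}$ such labeled graphs, which is fewer than $2^{n^{4/3-\varepsilon/2}}$ for large $n$. By part 4 of Theorem 3.2, applied with $\varepsilon/2$, they do not form an $n^\delta$-codebook. ∎
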